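# Submodular Minimization by Rank-Based Direct Search: Polynomial-Time Approximation for Lipschitz Functions on a Box and Quasi-Polynomial Time for Polynomially Bounded Integer Set Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Pattern search methods and rank-based evolutionary algorithms use an objective function only by asking which of two points is better. We show that this information suffices for efficient global minimization of two broad classes of submodular functions. If $f$ is submodular and $L$-Lipschitz on $[0,1]^n$, a deterministic search on a mesh finds a value within $\varepsilon$ of the global minimum in time polynomial in $n$ and $L/\varepsilon$. If $f$ is submodular and integer valued on $\{0,1\}^n$, and its values differ by at most a known $M\ge2$, a stochastic search finds an exact minimizer in expected time $M^{O(\log^3M+\log n)}$. Both results hold when the objective is an unknown strictly increasing transformation of such a function. Neither requires symmetry.

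## 1 Introduction

We consider the bound constrained problem

$$\begin{array}{ll}\min & f(x)\\ \text{subject to} & x\in\Omega=[0,1]^n,\end{array}\tag{1}$$

to which any bounded box can be rescaled, and its discrete counterpart

$$\begin{array}{ll}\min & f(x)\\ \text{subject to} & x\in\{0,1\}^n.\end{array}\tag{2}$$

A method is *rank-based* if it learns about $f$ only through comparisons, each of which returns the sign of $f(x)-f(y)$.

Hart [11] proved that evolutionary pattern search algorithms (EPSAs) almost surely have a constrained stationary limit point when $f$ is continuously differentiable. He observed that evolutionary algorithms are mostly used for global optimization, which his theory does not address, and he suggested that global and stationary point guarantees may be incompatible. For arbitrary Lipschitz functions, global minimization takes time exponential in $n$. The question left open is therefore on which multimodal problems ranks can lead to a global minimum quickly.

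We study this question for *submodular* functions, which satisfy

$$f(x\wedge y)+f(x\vee y)\le f(x)+f(y).\tag{3}$$

The coordinatewise minimum $x\wedge y$ and maximum $x\vee y$ are two complementary children under the crossover that EPSAs use. Submodular functions can be strongly coupled and can have exponentially many local minima. They can nevertheless be minimized efficiently from their values [10, 2, 1]. The general algorithms add and average differences of function values, and comparisons do not reveal these differences. Replacing values by ranks does not help directly, since that can destroy (3).

Our main results are the following.

- If $f$ is submodular on $\Omega$ and $L$-Lipschitz in the $\ell_1$ norm, a deterministic rank-based method solves (1) to accuracy $\varepsilon$ in time polynomial in $n$ and $L/\varepsilon$ (Theorem 1). When its mesh is refined, it also gives stationary point convergence for continuously differentiable $f$ (Corollary 1).
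- If $f$ is submodular and integer valued on $\{0,1\}^n$, with $\max f-\min f\le M$ for a known $M\ge2$, a stochastic rank-based method solves (2) exactly in expected time $M^{O(\log^3M+\log n)}$. If only comparisons are counted, an expected $n^3M^{O(\log^2M)}$ suffice (Theorem 2).

To our knowledge, these are the first polynomial bound for (1), and the first subexponential bound for (2) with $M$ polynomial in $n$, that use only comparisons and assume no further structure. We do not obtain a polynomial bound for (2), and we do not treat arbitrary real values there.

Section 2 reviews earlier work. Section 3 defines and analyzes the method for (1), and Section 4 does the same for (2). Section 5 discusses the results.

## 2 Background

We write $e_i$ for a coordinate vector, $\mathbf 0$ and $\mathbf 1$ for the extreme corners of $\Omega$, and $f^*$ for the minimum of $f$. Unmarked norms are Euclidean. Time counts comparisons, real arithmetic operations and random draws at unit cost.

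A rank-based method behaves identically on $f$ and on $\varphi\circ f$ for strictly increasing $\varphi$. Our theorems therefore apply to all such objectives, with errors measured in $f$.

### 2.1 Rank-Based Search

Torczon [19] and Hart [11] prove stationary point convergence for pattern search and its evolutionary form. Glasmachers [9] proves a related result for the (1+1) evolution strategy, and [21] bounds the time this strategy needs to reach an approximately stationary point. Efficient global guarantees from comparisons are known under convexity assumptions on $f$ or its sublevel sets; see Jamieson, Nowak and Recht [13] and Scheinberg and Xiong [17].

On discrete domains, Cohen-Addad et al. [4] study linear objectives with a comparison oracle. The closest work to ours is by Fox and Woodruff [8], who find a nontrivial minimizer of a *symmetric* submodular set function with $O(n^3)$ comparisons. Without symmetry, the enumeration algorithm of Chakrabarty, Graur, Jiang and Sidford [3] uses $n^{O(M)}$ queries.

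### 2.2 Submodular Functions

A twice continuously differentiable function is submodular exactly when its mixed second derivatives are nonpositive. Examples include

- $\sum_i f_i(x_i)+\sum_{i<j}w_{ij}(x_i-x_j)^2$, with arbitrary $f_i$ and $w_{ij}\ge0$;
- concave functions of nonnegative weighted sums;
- Rosenbrock's function on a nonnegative box.

Bach [2] solves (1) in polynomial time from function values, and Axelrod, Liu and Sidford [1] obtain nearly linear dependence on $n$. Their methods, like those of Hazan and Kale [12] and Lehre [14], use subgradients of the Lovász extension [15] or its continuous analogue. We need the underlying inequality, which goes back to Edmonds [6].

**Lemma 1** *Let $f$ be submodular on a uniform mesh in $\Omega$, and let $z$ be a mesh point. Let $x^0=\mathbf 0,\dots,x^N=\mathbf 1$ be a path in which each step raises one coordinate by one mesh unit. Call a step low if it raises a coordinate $i$ to a value at most $z_i$. Then*

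$$f(z)\ge f(\mathbf 0)+\sum_{t\text{ low}}\big(f(x^t)-f(x^{t-1})\big).$$

**Proof.** For a low step, (3) applied to $x^{t-1}$ and $x^t\wedge z$ gives

$$f(x^t)-f(x^{t-1})\le f(x^t\wedge z)-f(x^{t-1}\wedge z).$$

For any other step the right side is zero. The right sides of all steps sum to $f(z)-f(\mathbf 0)$. ∎

## 3 Ladder Search

### 3.1 Overview

Each monotone path from $\mathbf 0$ to $\mathbf 1$ gives a lower bound on $f$ by Lemma 1. A subgradient method orders the steps of the path by a table of priorities. It adjusts that table by the observed increments of $f$ until the average lower bound is nearly tight.

We cannot observe the increments. We can, however, keep a sorted population, the *ladder*, and observe which steps carry the path across the gap between two consecutive members. An increment is approximately a signed sum of the unknown widths of the gaps crossed. It is therefore enough to prove the required inequality separately for each gap, since it then holds whatever the widths are.

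To do this, we give every gap its own table. The tables may disagree completely. One path can still serve them all, because it needs to obey a table only while it climbs the corresponding gap.

### 3.2 Definitions

**The Mesh** Fix an integer $m\ge1$ and let $\delta=1/(nm^5)$. All generated points lie on the mesh of spacing $\delta$. A *segment* $w=(i,\nu)$, with $1\le\nu\le m$, is the interval $[(\nu-1)/m,\nu/m]$ of coordinate $i$. If $x_i<1$, the *next segment* of coordinate $i$ is the one containing $[x_i,x_i+\delta]$.

**The Ladder** The ladder consists of points $y_0,\dots,y_B$ whose values $\theta_j=f(y_j)$ are strictly increasing. *Gap* $k$ is $[\theta_k,\theta_{k+1}]$, and its width is $\omega_k$. Each $y_j$ carries a table $p^j$ in the convex set

$$\mathcal P=\{p\in[0,1]^{nm}\mid p(i,1)\ge\dots\ge p(i,m)\text{ for all }i\}.$$

Let $\Pi$ be the Euclidean projection onto $\mathcal P$. It is computed in polynomial time by isotonic regression followed by clipping to $[0,1]$.

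**The Sweep** Figure 1 generates one monotone path. The index $j$ records the last ladder value reached. Each pass through the inner loop is a *crossing* of gap $k$, with sign $s$, by segment $w$.

```
x = 0;  j = the largest index with f(y_j) <= f(0)
While x != 1
    Among the i with x_i < 1, choose the one whose next segment w
        has the largest p^j(w); break ties by least i
    x = x + δ e_i
    While (j < B and f(x) >= f(y_{j+1})) or (j > 0 and f(x) <= f(y_{j-1}))
        In the first case set k = j, s = +1; otherwise k = j-1, s = -1
        If this sweep had an earlier crossing fewer than m steps ago
            (possibly in this same step), abort and report gap k
        p^k = Π(p^k - s e_w / m)
        j = j + s
```
Figure 1: **A sweep**

**The Main Loop** Figure 2 removes gaps that prove too narrow. It also rebuilds the ladder periodically to cover the values seen so far.

```
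Generate the point 0
Repeat n m^2 times                                          (a phase)
    Let x-, x+ be a best and a worst point generated so far
    Generate a mesh path from x- to x+ with at most n m^2 moves,
        each changing one coordinate by at most 1/m^2
    Sort its points and drop ties to obtain y_0, ..., y_B
    Repeat                                                  (an attempt)
        Set all tables to 0
        Perform T = n m^3 sweeps, stopping if one aborts
        If gap k was reported, delete y_{k+1} and renumber
    Until an attempt has no abort
Return a best point generated
```
Figure 2: **Ladder search**

### 3.3 Comparison

Like an EPSA, ladder search keeps a population on a lattice and uses a finite set of mutation offsets. It is not an EPSA, because it chooses offsets from tables attached to ranks and it deliberately follows paths through worse points. Each table is updated by Zinkevich's online gradient rule [20]. The difference from [12, 2, 1] is that there is one learner for each gap, and that a learner receives only signs.

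### 3.4 Convergence Analysis

**Theorem 1** *Let $f$ be submodular on $\Omega$, with $|f(x)-f(y)|\le L\|x-y\|_1$. Ladder search generates $O(n^5m^{12})$ points, makes $O(n^5m^{12})$ comparisons, and runs in time polynomial in $n$ and $m$. It returns a point $\hat x$ with*

$$f(\hat x)\le f^*+\frac{13\,nL}{m}.$$

Thus $m=\lceil 13nL/\varepsilon\rceil$ gives accuracy $\varepsilon$. The algorithm does not otherwise use $L$.

Let $Q$ be the projection onto $\Omega$, and let $q(x)=Q(x-\nabla f(x))-x$ be the measure of stationarity used in [11].

**Corollary 1** *Under the assumptions of Theorem 1, run ladder search for $m=1,2,4,\dots$, and let $x_t^*$ be the best of the first $t$ points generated. Then*

$$f(x_t^*)-f^*=O\big(nL\,(n^5/t)^{1/12}\big).$$

*If $f$ is also continuously differentiable, then $\lim_{t\to\infty}\|q(x_t^*)\|=0$.*

### 3.5 Proof of Theorem 1 and Corollary 1

Let $K=nL$ and $\lambda=L/m^2$. The range of $f$ is at most $K$, and so is the total variation of $f$ along a sweep.

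Until a sweep aborts, after each step has been processed we have

$$\theta_{j-1}<f(x)<\theta_{j+1},\tag{4}$$

where $\theta_{-1}=-\infty$ and $\theta_{B+1}=\infty$. This also holds at the start of the sweep. Since a step changes $f$ by at most $L\delta$, immediately after a crossing we have

$$|f(x)-\theta_j|\le L\delta.\tag{5}$$

We first show that some ladder is both fine and nearly complete.

**Lemma 2** *Each phase has at most $nm^2+1$ attempts. In the last attempt of some phase, $|f(x)-\theta_j|\le2\lambda$ at the start of every sweep and after every step.*

**Proof.** A phase begins with $B\le nm^2$, and each abort lowers $B$ by one. No abort is possible when $B=0$. This proves the first claim.

Initially every gap has width at most $\lambda$, because some move of the path from $x^-$ to $x^+$ spans it. A reported gap is crossed at most $m-1$ steps after (5) held at its other endpoint, so its width is at most $mL\delta$.

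A deletion either joins the reported gap to the gap above it or removes the top of the ladder. It therefore raises the largest width, or lowers the top value, by at most $mL\delta$. Over a phase these amounts total at most $nm^3L\delta=\lambda$. Hence throughout the phase

$$\omega_k\le2\lambda,\qquad \theta_0\le f(x^-),\qquad \theta_B\ge f(x^+)-\lambda.$$

The interval spanned by the generated values only grows, and its length never exceeds $K=nm^2\lambda$. In one of the $nm^2$ phases it therefore grows by at most $\lambda$. All values generated in that phase lie in $[\theta_0-\lambda,\theta_B+2\lambda]$. The second claim now follows from (4). ∎

Fix this attempt, which has $T$ complete sweeps. We assume $m\ge13$, since otherwise the error bound in Theorem 1 is trivial.

For a given sweep, let $b(w)$ be the total change of $f(x)$ over the steps in segment $w$. Let $\tilde b(w)$ be the total change of $\theta_j$ over the same steps. Thus $\tilde b(w)$ is the sum of $s\,\omega_k$ over the crossings made by $w$.

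**Lemma 3** *In each sweep, $\|b-\tilde b\|_1\le10K/m$, and the widths of all its crossings sum to at most $2K$.*

**Proof.** Let $\zeta=f(x)-\theta_j$. Cut the sweep at its start, after each crossing, and after each step that completes a segment.

A sweep has $n/\delta$ steps, and crossings are at least $m$ steps apart, so there are at most $n/(m\delta)$ crossings. By (5) and Lemma 2,

$$\sum_{\text{cuts}}|\zeta|\le\frac{n}{m\delta}L\delta+(nm+1)2\lambda\le\frac{5K}{m}.$$

Between consecutive cuts, the index $j$, its table and all next segments stay fixed. Every step between them therefore lies in a single segment $w$. These steps contribute to $b(w)-\tilde b(w)$ exactly the difference of $\zeta$ at the two cuts. Summing gives the first claim.

The same decomposition bounds the total variation of $\theta_j$ by $K+10K/m\le2K$. ∎

Let $z$ be a point whose coordinates are multiples of $1/m$, with $f(z)\le f^*+K/(2m)$. Define $\chi\in\mathcal P$ by setting $\chi(i,\nu)=1$ if $\nu/m\le z_i$, and $\chi(i,\nu)=0$ otherwise. Let $j_0$ be the index at which every sweep of the attempt starts.

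The next lemma is the central step. No gap width appears in it.

**Lemma 4** *Suppose gap $k$ is crossed $N_k$ times during the attempt. Summing over these crossings,*

$$\sum s\,\chi(w)\ \ge\ -T\cdot 1_{\{k<j_0\}}-\frac{nm^2}{2}-\frac{N_k}{m}.$$

**Proof.** Write $p$ and $p'$ for the table $p^k$ just before and just after a crossing of gap $k$. This table changes at no other time. Projection is nonexpansive, so $\|p'-p\|\le1/m$ and

$$\|p'-\chi\|^2\le\|p-\chi\|^2-\frac{2s}{m}\big(p(w)-\chi(w)\big)+\frac1{m^2}.$$

The initial squared distance is at most $nm$. Summing gives

$$\sum s\,\chi(w)\ge\sum s\,p(w)-\frac{nm^2}{2}-\frac{N_k}{2m}.\tag{6}$$

Within a sweep, the crossings of gap $k$ alternate in sign. Consider an upward crossing by $w$. That step was chosen with $j=k$, so $w$ maximized $p$ among the next segments. The path is monotone and $p$ is nonincreasing along each coordinate. Hence every segment $w'$ used later in the sweep satisfies $p(w')\le p(w)$.

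If $w'$ makes the following downward crossing, the pair contributes

$$p(w)-p'(w')\ge-1/m$$

to $\sum s\,p(w)$. There are at most $N_k/2$ such pairs.

An unpaired upward crossing contributes at least $0$. An unpaired downward crossing contributes at least $-1$. It occurs at most once in a sweep, and only if $k<j_0$. Substituting these bounds into (6) proves the lemma. ∎

We now prove Theorem 1.

**Proof.** Multiply the inequality of Lemma 4 by $\omega_k$, sum over $k$, and divide by $T=nm^3$. Using $\sum_k\omega_k\le K$ and Lemma 3, we obtain

$$\frac1T\sum_{\text{sweeps}}\langle\tilde b,\chi\rangle\ge-(\theta_{j_0}-\theta_0)-\frac{K}{2m}-\frac{2K}{m}.$$

For every sweep, Lemmas 1 and 3 give

$$f(z)\ge f(\mathbf 0)+\langle b,\chi\rangle\ge\theta_{j_0}+\langle\tilde b,\chi\rangle-\frac{10K}{m}.$$

Averaging yields $f(z)\ge\theta_0-25K/(2m)$. Therefore $f(\hat x)\le\theta_0\le f^*+13K/m$.

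There are $nm^2$ phases, $O(nm^2)$ attempts per phase, at most $nm^3$ sweeps per attempt, and at most $n^2m^5$ steps per sweep. Each step takes $O(1)$ comparisons and polynomially many arithmetic operations. Building the ladders and finding the starting indices fit within these bounds. ∎

For Corollary 1, apply Theorem 1 to the last completed run, for which $m$ is at least a constant times $(t/n^5)^{1/12}$. Before the first run ends, use $f-f^*\le K$. Every limit point of $\{x_t^*\}$ is then a global minimizer, where $q$ vanishes. Continuity of $q$ and compactness of $\Omega$ give the last claim.

## 4 Stochastic Search on the Vertices

Ladder search relies on being able to stop partway along a coordinate. In problem (2), a single step may cross many gaps whose tables disagree, so a different argument is needed.

We guess the unknown values coarsely, with few enough guesses that all can be tried. The remaining error is too large to ignore. It can, however, be written in terms of nonnegative parameters whose sum is only $O(\log^3M)$. We let the priorities depend on one random variable for each parameter. Integration by parts then gives an update that makes progress without knowing the parameters.

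### 4.1 Definitions

Assume $n\ge2$. Let $h=\lfloor\log_2M\rfloor+1$ and $\kappa=e^{-h^3}$.

**The Archive** The method first generates $\mathbf 0$ and $\mathbf 1$. It keeps one point for each value seen, sorted as $y_0,\dots,y_r$. The unknown integers $v_j=f(y_j)-f(y_0)$ satisfy

$$1\le v_1<\dots<v_r\le M.\tag{7}$$

A point is *new* if it ties with no $y_j$. An *epoch* ends when a new point is generated, so at most $M$ epochs end.

**Chains** For $P\in\mathbf R^n$, let $\sigma$ list the coordinates in nonincreasing order of $P$, with ties broken by index. The *chain* of $P$ consists of the points $x^k=e_{\sigma(1)}+\dots+e_{\sigma(k)}$ for $1\le k<n$. Comparisons with the archive determine the vectors

$$c_j(P)=\sum_{k:\,f(x^k)=f(y_j)}\big(e_{\sigma(k)}-e_{\sigma(k+1)}\big),\qquad j=1,\dots,r.$$

These are defined even if the chain contains new points.

**Guesses** A *guess* is a nondecreasing sequence $\bar v_1,\dots,\bar v_r$ of integer powers of $1+1/h$ in $[1,M]$. It *fits* $v$ if $\bar v_j\le v_j<(1+1/h)\bar v_j$ for all $j$.

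Indices with equal $\bar v_j$ form a *block*. Suppose $j$ has position $i\ge1$ in its block, and let $i'$ be $i$ with its lowest binary one cleared. If $i'>0$, let $j^-$ be the index at position $i'$ of that block; otherwise $j^-$ is undefined. The set $I(j)=\{j,j^-,j^{--},\dots\}$ has at most $h$ elements.

The guess determines a nonnegative matrix $A$ with rows $1,\dots,r$ and columns $0,\dots,r$. Its entries are

$$A_{ja}=\bar v_j/h\quad(a\in I(j)),\qquad A_{j0}=\bar v_j\big(1-|I(j)|/h\big),$$

and all others are zero. This dyadic decomposition is the one used in Fenwick trees [7] and in private counting [5].

**The Polynomials** Let $\ell_0,\ell_1,\dots$ be the Laguerre polynomials. They are orthonormal for the density $e^{-\xi}$ on $[0,\infty)$, and they satisfy

$$\ell_k-\ell_k'=\sum_{i\le k}\ell_i,\qquad (1-t)\sum_{k\ge0}t^k\ell_k(\xi)=e^{-\xi t/(1-t)}\quad(0\le t<1).\tag{8}$$

For $\xi=(\xi_0,\dots,\xi_r)$ and a multi-index $\alpha$, put $\ell_\alpha(\xi)=\prod_a\ell_{\alpha_a}(\xi_a)$ and $|\alpha|=\sum_a\alpha_a$. Let $D_a=1-\partial/\part\xi_a$.

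Let $d$ be the least integer with $32nM^2\kappa^{-2}(27/32)^d\le1$. Then $d=O(\log^3M+\log n)$. Figure 3 defines one epoch.

```
For each guess, form A and set W_α = 0 in R^n for all |α| <= d
Repeat
    For each guess, using its own A and W                   (an iteration)
        Draw independent exponential variables ξ_0, ..., ξ_r of mean 1
        P = Σ_α ℓ_α(ξ) W_α
        Generate the chain of P and compare its points with the archive
        If some point is new, update the archive and end the epoch
        g_a = Σ_j A_{ja} c_j(P)           for a = 0, ..., r
        U_α = Σ_a (D_a ℓ_α)(ξ) g_a        for all |α| <= d
        W = W - U
```
Figure 3: **An epoch of the stochastic search**

### 4.2 Convergence Analysis

**Theorem 2** *Let $f:\{0,1\}^n\to\mathbf Z$ be submodular, with $\max f-\min f\le M$ for a known integer $M\ge2$.*

*(a) The method of Figure 3 generates a global minimizer within expected time $M^{O(\log^3M+\log n)}$.*

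*(b) There is a rank-based method, with unrestricted computation, that generates a global minimizer within an expected $n^3M^{O(\log^2M)}$ comparisons.*

Once a minimizer has been generated, $y_0$ remains one. Stopping at twice either bound and returning $y_0$ therefore succeeds with probability at least $1/2$.

### 4.3 Proof of Theorem 2

Fix an epoch in which $y_0$ is not optimal, and let $z$ be a minimizer. It suffices to bound the expected length of such an epoch.

**Lemma 5** *Each function $P\mapsto\langle c_j(P),P\rangle$ is nonnegative and Lipschitz. If the chain of $P$ contains no new point, then*

$$\sum_jv_j\langle c_j(P),z\rangle\le-1.\tag{9}$$

*For every $P$, every $v'\in[0,M]^r$ and every $z'\in\{0,1\}^n$,*

$$\Big|\sum_jv'_j\langle c_j(P),z'\rangle\Big|\le(n-1)M.\tag{10}$$

**Proof.** The first function is a sum of differences $P_{\sigma(k)}-P_{\sigma(k+1)}\ge0$. It is linear on each of the finitely many cones on which the order is fixed. Its value does not depend on how ties are broken, because $x^k$ is unambiguous whenever the $k$th difference is positive. It is therefore continuous and Lipschitz.

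For (9), let $F=f-f(y_0)$, except that $F(\mathbf 0)=F(\mathbf 1)=0$. The exception can only lower the values at these two corners. For incomparable $x$ and $y$, these corners appear only on the left of (3). For comparable points, (3) is an equality. Hence $F$ is submodular.

The point $z$ is neither corner, since both have been generated, so $F(z)\le-1$. Lemma 1 and summation by parts give

$$F(z)\ge\sum_{k=1}^{n-1}F(x^k)\big(z_{\sigma(k)}-z_{\sigma(k+1)}\big).$$

If no point is new, the right side is the sum in (9).

Finally, each of the $n-1$ chain points contributes at most $M$ in absolute value to (10). ∎

The next lemma shows that a fitting guess leaves little to be learned.

**Lemma 6** *There are at most $(M+1)^{h^2}$ guesses, and each $v$ satisfying (7) has a fitting guess. For the matrix $A$ of that guess, there is $\rho\in[0,1]^{r+1}$ with*

$$v_j=\sum_aA_{ja}(1+\rho_a)\quad\text{for all }j,\qquad\sum_a\rho_a\le h^3.$$

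**Proof.** Since $(1+1/h)^{h^2}\ge2^h>M$, at most $h^2$ powers are available. A guess is determined by how often each is used, which gives the count. Rounding $v$ down gives a fitting guess.

Put $\rho_0=0$ and $\rho_a=h(v_a-v_{a^-})/\bar v_a$ for $a\ge1$, reading $v_{a^-}$ as $\bar v_a$ when $a^-$ is undefined. Then $0\le\rho_a\le1$. Row $j$ of $A$ sums to $\bar v_j$, and $\sum_aA_{ja}\rho_a$ telescopes to $v_j-\bar v_j$.

Within a block, positions $i$ with the same lowest binary one have disjoint intervals $(i',i]$. Their values of $\rho$ therefore sum to at most $1$. There are at most $h$ such classes in a block, and at most $h^2$ blocks. ∎

From now on we follow only the iterations belonging to the guess that fits the true $v$. Expectations are over $\xi$ unless stated otherwise. Define

$$R(\xi)=\exp\Big(-\sum_a\rho_a\xi_a\Big).$$

Then

$$0<R\le1,\qquad \mathbf ER=\prod_a(1+\rho_a)^{-1}\ge\kappa,\qquad D_aR=(1+\rho_a)R.\tag{11}$$

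Thus the known operators $D_a$, applied to $R$, produce exactly the unknown factors in Lemma 6. These operators also map nonnegative functions to functions with nonnegative mean, by an identity of Stein's type [18]. We need the following form of this fact.

**Lemma 7** *Let $P:\mathbf R^{r+1}\to\mathbf R^n$ be real analytic, with $P$ and its first derivatives polynomially bounded on the nonnegative orthant. Let $g_a(\xi)=\sum_jA_{ja}c_j(P(\xi))$. Then*

$$\mathbf E\sum_a\langle g_a,D_aP\rangle\ge0.$$

**Proof.** Fix $a$ and let $H=\langle g_a,P\rangle$. By Lemma 5, $H$ is nonnegative, locally Lipschitz and polynomially bounded.

Each difference $P_i-P_{i'}$ either vanishes identically or vanishes only on a closed null set. Outside the union of these null sets, $\sigma$ and $g_a$ are locally constant. Hence $D_aH=\langle g_a,D_aP\rangle$ almost everywhere.

With the other variables fixed,

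$$\int_0^\infty(D_aH)\,e^{-\xi_a}\,d\xi_a=H\big|_{\xi_a=0}\ge0.$$

Integrate over the other variables and sum over $a$. ∎

We now replace $R$ by a polynomial.

**Lemma 8** *There are numbers $\pi_\alpha\ge0$ with sum $1$ such that $R_d=\sum_{|\alpha|\le d}\pi_\alpha\ell_\alpha$ satisfies*

$$\mathbf E\,\big|D_aR_d-(1+\rho_a)R\big|\le\frac{\kappa}{4nM^2}\quad\text{for all }a.$$

**Proof.** Let $t_a=\rho_a/(1+\rho_a)$ and $\pi_\alpha=\prod_a(1-t_a)t_a^{\alpha_a}$. By (8), $R=\sum_\alpha\pi_\alpha\ell_\alpha$. Also

$$\sum_\alpha\pi_\alpha(4/3)^{|\alpha|}=\prod_a(1-\rho_a/3)^{-1}\le e^{\sum_a\rho_a}\le\kappa^{-1}.$$

By (8) and orthonormality,

$$\|D_a\ell_\alpha\|_{L^2}=\sqrt{\alpha_a+1}\le8(9/8)^{|\alpha|}.$$

So $\sum_\alpha\pi_\alpha D_a\ell_\alpha$ converges absolutely in $L^2$. Its coefficient on $\ell_\beta$ is $\sum_{i\ge0}\pi_{\beta+ie_a}=(1+\rho_a)\pi_\beta$, so its sum is $(1+\rho_a)R$.

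The terms with $|\alpha|>d$ have total norm at most $8\kappa^{-1}(27/32)^d$. By the choice of $d$, this is at most $\kappa/(4nM^2)$. ∎

We can now prove part (a), following the perceptron argument of Novikoff [16].

**Proof of (a).** Define the array $Z_\alpha=\pi_\alpha z$ for $|\alpha|\le d$. Then $\|Z\|\le\sqrt n$. For the analysis, let the update of $W$ also be carried out in the iteration that finds a new point.

Condition on the current $W$. Lemma 7, applied to $P=\sum_\alpha\ell_\alpha W_\alpha$, gives

$$\mathbf E\langle U,W\rangle\ge0.\tag{12}$$

Next, $\langle U,Z\rangle=\sum_a(D_aR_d)\langle g_a,z\rangle$. This sum has at most $2M$ terms, and $|\langle g_a,z\rangle|\le nM$ by (10). Lemmas 8 and 6 therefore give

$$\mathbf E\langle U,Z\rangle\le\frac\kappa2+\mathbf E\Big[R\sum_jv_j\langle c_j(P),z\rangle\Big].$$

By (9) and (10), the inner sum is at most $-1+nM\cdot1_{\{\text{new}\}}$. Here "new" is the event that the chain contains a new point. Using (11),

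$$\mathbf E\langle U,Z\rangle\le-\frac\kappa2+nM\Pr(\text{new}).\tag{13}$$

Finally, $\|g_a\|\le2nM$, and there are at most $(M+2)^d$ multi-indices with $|\alpha|\le d$. Hence

$$\mathbf E\|U\|^2\le S:=(M+2)^d(4nM^2)^2(d+1).\tag{14}$$

Let $\tau$ be the first iteration in which this guess, run alone, finds a new point. Fix an integer $t$. Let $N=\mathbf E\min(\tau,t)$, and let $W'$ be the array after $\min(\tau,t)$ iterations. Expectations are now over the whole run.

By (12) and (14), $\mathbf E\|W'\|^2\le SN$. At most one of these iterations finds a new point, so (13) gives $\mathbf E\langle W',Z\rangle\ge\kappa N/2-nM$. By the Cauchy–Schwarz inequality,

$$\kappa N/2-nM\le\sqrt{nSN}.$$

Letting $t\to\infty$, we get

$$\mathbf E\tau\le\max\{4nM/\kappa,\ 16nS/\kappa^2\}=M^{O(\log^3M+\log n)}.$$

The epoch ends within $\tau$ passes through the guesses. The number of guesses, the cost of an iteration and the number of epochs are each bounded by an expression of the same form. Their product proves (a). ∎

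**Proof of (b).** We change only the choice of $P$. For each guess, keep a list of candidates $(z',v')$, where $z'\in\{0,1\}^n$ and $v'$ is an integer vector that satisfies (7) and is fitted by the guess. Initially the list holds all such pairs, of which there are at most $2^{n+M}$.

Let $R_{v'}$ be the function $R$ associated with $v'$, and use

$$P(\xi)=\sum_{(z',v')}R_{v'}(\xi)\,z'.$$

After generating the chain, discard every candidate for which

$$X_{z',v'}:=\sum_jv'_j\langle c_j(P),z'\rangle>-1.$$

By Lemmas 6 and 7, together with (10) and (11),

$$0\le\sum_{(z',v')}\mathbf E\big[R_{v'}X_{z',v'}\big]\le\sum_{(z',v')}\big(-\kappa+nM\Pr(X_{z',v'}>-1)\big).$$

Each iteration therefore discards, in expectation, at least a fraction $\kappa/(nM)$ of the list.

By (9), the true pair $(z,v)$ survives until a new point appears. Hence

$$\Pr(\tau>t)\le2^{n+M}\big(1-\kappa/(nM)\big)^t,$$

and $\mathbf E\tau=O((n+M)nM/\kappa)$. An iteration uses $O(n\log M)$ comparisons. Multiplying by the numbers of guesses and epochs gives $n^3M^{O(\log^2M)}$. ∎

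## 5 Discussion

The convergence theory of evolutionary pattern search shows that comparisons on a mesh are enough to find stationary points. Theorem 1 shows that, for Lipschitz submodular functions, they are also enough to approximate the global minimum in polynomial time. When such a function is continuously differentiable, Corollary 1 gives both of the guarantees contrasted in [11].

Neither method recovers the function values. Ladder search proves an inequality for each gap, and the stochastic search works for every set of values that its guess fits. The results therefore also matter when values are available. They cover $\varphi\circ f$ for unknown increasing $\varphi$, and this function need not be submodular.

The exponents are large, and we make no claim of practical efficiency. The analysis leaves several questions open.

- Can problem (2) be solved with a number of comparisons polynomial in $n$ and $M$? The loss in Theorem 2(b) comes from the number of guesses and from the bound on $\sum_a\rho_a$.
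- Can the dependence on $M$ be removed? Our method restarts whenever it meets a new value, so it does not cover general real-valued set functions.
- Can an EPSA with ordinary rank selection and crossover achieve the guarantee of Theorem 1? In ladder search, strategy parameters belong to ranks rather than to lines of descent. We do not know whether conventional self-adaptation can have the same effect.
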